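# Undecidable Sparse Spectral Ascent: Limit Supports, Identification Times, and Safe Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safeguarded Riemannian ascent for soft-thresholded sparse PCA converges from every start. It identifies the support in finite time when the limit has a strict threshold margin, and it can discard variables once a distance to the limit is certified. We show that none of these guarantees can be made effective. For any Armijo constants and any retraction, we construct one rational matrix with three rows on which the one-component method simulates a universal computer, from open sets of starting points. The support of the limit is therefore undecidable. The identification time has no computable bound, even among runs that converge to a nondegenerate global maximizer with a fixed positive margin. On some run, the true distance screens almost all variables at the first iteration, while a given safe algorithm never screens any of them. On a second matrix, the runs converge linearly to a global maximizer, yet it is undecidable whether the support ever stops changing. Three rows are necessary: with two rows, rational Armijo constants and the polar retraction, the limit and the whole support sequence are computable.

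## 1 Introduction

The generalized power method [1] finds sparse principal components by maximizing a soft-thresholded convex function over a sphere or a Stiefel manifold. Solari [2] replaces its polar step by Riemannian gradient ascent with an Armijo safeguard and proves three guarantees. The iterates converge. A strict margin at the limit implies that the support is identified in finitely many steps. A certified bound on the distance to the limit gives a safe screening rule.

None of the three comes with a bound that can be evaluated from the input, and the screening experiment in [2] uses the true distance as its radius. Such bounds exist for strongly convex problems. Since the objective here is piecewise quadratic, one might expect real algebraic geometry to supply them, perhaps with poor dependence on the dimension. We prove that they do not exist, already on the two-dimensional sphere.

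The construction stores an integer in the distance to a critical point. This distance shrinks by a nearly constant factor at each step, so its logarithm acts as a counter. The direction of approach holds a finite state. Certain directions attract from one side and repel on the other, and only the curvature of the sphere pushes the iterate across them. Since curvature is a second-order effect, a crossing takes time proportional to the counter, and so multiplies it by a constant. The exit direction reveals a residue of the counter. By a theorem of Conway, these two operations are universal.

**Contributions.**

1. We give a fixed instance on which the limit support is undecidable and the identification time has no computable bound (Theorem 4.1, Corollary 4.2).
2. We show that certified radii and safe screening fail on this instance, and that the success probability of a random start is an uncomputable number (Corollaries 4.3 and 4.4).
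3. We show that actual runs can cross a threshold infinitely often near a global maximizer, and that this event is undecidable (Theorem 4.5).
4. We prove that three rows is the exact threshold (Theorem 4.6).

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the results and derives the corollaries. Section 5 contains the construction, and Section 6 treats two rows and block variants.

## 2 Related Work

### 2.1 Convergence, identification, and screening

The convergence theorem of [2] follows the Kurdyka–Łojasiewicz framework of [3], as does the unit-step analysis of Aktaş and Kroer [4]. For strongly convex composite problems, Nutini, Schmidt and Hare [5] bound the identification time through the condition number and the logarithm of the inverse margin. Safe screening originates in [6], and in convex problems the duality gap supplies computable radii [7].

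Without a margin, Fadili, Malick and Peyré [8] confine the eventual supports between two sets, and the iterates may keep a support larger than that of the limit [9, Example 5.3]. The alternating example in [2, Appendix B.2] is a prescribed sequence rather than a run of the algorithm.

### 2.2 Hardness of gradient methods

Gradient descent can need exponential time to pass a chain of saddles [10]. Finding an approximate stationary point of a circuit-defined objective is complete for PPAD ∩ PLS [11]; see also the recent preprint [12]. Online gradient descent can encode polynomial-space computations [13]. Our lower bounds exceed every computable function, and they hold for one fixed objective with only the starting point varying.

### 2.3 Computation by dynamical systems

Piecewise affine maps simulate Turing machines [14, 15], and analytic systems can have uncomputable basins of attraction [16]. Those constructions do not impose a gradient structure. Cardona, Miranda and Peralta-Salas [17] construct Turing-complete smooth planar gradient fields, which are not semi-algebraic. We know of no earlier undecidability result for a monotone gradient method on a compact semi-algebraic problem.

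Three ideas below are borrowed. The machine model is Conway's [18]. Storing counters in an exponent appears in [19]. Sojourn times that are multiplied by ratios of rates are familiar from heteroclinic cycles [20].

## 3 Problem Formulation

### 3.1 The safeguarded iteration

Let $A=[a_1,\dots,a_n]\in\mathbb R^{p\times n}$ and $\gamma>0$. The one-component squared-threshold objective, called A-SQ in [2], is
$$F(x)=\sum_{i=1}^n(|a_i^\top x|-\gamma)_+^2,\qquad x\in S^{p-1}.$$
The *support* at $x$ is $\operatorname{supp}(x)=\{i:|a_i^\top x|>\gamma\}$, and the *margin* is $\min_i\big||a_i^\top x|-\gamma\big|$.

Fix $\sigma,\beta\in(0,1)$ and a retraction $R$ with
$$\|R_x(\eta)-x-\eta\|\le C_R\|\eta\|^2. \tag{1}$$
On a sphere, a bound of this form for short tangent vectors implies one for all tangent vectors. A *run* is a sequence
$$x_{k+1}=R_{x_k}(t_k\eta_k),\qquad \eta_k=\operatorname{grad}F(x_k),$$
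where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$F(R_{x_k}(t\eta_k))\ge F(x_k)+\sigma t\|\eta_k\|^2 .$$
The *standard setting* means rational $\sigma,\beta$ and the polar retraction $R_x(\eta)=(x+\eta)/\|x+\eta\|$.

We use two facts from [2, Lemma 6.5 and Theorem 6.7]. The accepted steps have a positive lower bound depending only on the instance and the parameters. Every run converges to a critical point $x_\star$. The *identification time* is the least $K$ such that $\operatorname{supp}(x_k)=\operatorname{supp}(x_\star)$ for all $k\ge K$.

### 3.2 Weighted terms

For $\kappa,\tau>0$,
$$\kappa(|v^\top x|-\tau)_+^2=\frac{\kappa\tau^2}{\gamma^2}\Big(\big|(\gamma v/\tau)^\top x\big|-\gamma\Big)_+^2. \tag{2}$$
Given finitely many such terms with rational data, choose an integer $1/\gamma$ that makes every $\kappa\tau^2/\gamma^2$ an integer, and repeat the column $\gamma v/\tau$ that many times. The sum of the terms is then exactly an A-SQ objective with rational data.

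### 3.3 Conway maps

**Theorem 3.1 (Conway [18]).** *There are an integer $M\ge2$, a set $J\subset\{0,\dots,M-1\}$ and positive rationals $g_j$ $(j\in J)$ with the following properties. The number $g_jV$ is an integer for every positive integer $V\equiv j \pmod M$. The set $\mathcal H$ of positive integers whose orbit under $V\mapsto g_{V\bmod M}V$ reaches a residue outside $J$ is undecidable.*

To obtain this form, take a universal FRACTRAN program and let $M$ be a common multiple of its denominators. Write $\operatorname{time}(V)\le\infty$ for the number of steps before the residue leaves $J$. Since $\mathcal H$ is recursively enumerable, its complement is not.

## 4 Theory

### 4.1 A universal instance

**Theorem 4.1 (Universal instance).** *Fix $\sigma,\beta,R$ and $\varepsilon\in(0,1)$. There are $A\in\mathbb Q^{3\times n}$, a rational $\gamma>0$, a set $\mathcal B$ of at least $(1-\varepsilon)n$ columns of norm at most $4\gamma$, points $x^\circ,x^+\in S^2$, and nonempty open semi-algebraic sets $U_V\subset S^2$, computable from $V\ge1$, with the following properties.*

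1. *For some rational $F^\dagger<F(x^+)$, the only critical points with $F\ge F^\dagger$ are $\pm x^+$. At these global maximizers the Riemannian Hessian is a negative multiple of the identity, the margin is at least $\gamma/4$, and the support contains $\mathcal B$.*
2. *If $V\notin\mathcal H$, every run from $U_V$ converges linearly to $x^\circ$, where the margin is zero. For all $k$ and all $i\in\mathcal B$, we have $\|x_k-x^\circ\|<1/8$ and $|a_i^\top x_k|\le\gamma/2$.*
3. *If $V\in\mathcal H$, every run from $U_V$ converges to $x^+$ or $-x^+$. For all $k\le\operatorname{time}(V)$, we have $\|x_k-x_\star\|\ge1$ and $\operatorname{supp}(x_k)\ne\operatorname{supp}(x_\star)$.*

The next three corollaries concern this instance. Rational points are dense in $S^2$, so a rational point $x_V\in U_V$ can be computed from $V$.

**Corollary 4.2 (No computable identification bound).** *Given a rational start, it is undecidable whether a fixed column of $\mathcal B$ belongs to $\operatorname{supp}(x_\star)$, and whether the margin at $x_\star$ is positive. Among rational starts whose runs converge to $\pm x^+$, no computable function of the bit length of $x_0$ bounds the identification time.*

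*Proof.* For the start $x_V$, each of the two properties is equivalent to $V\in\mathcal H$. By part 3, a computable bound on the identification time would give a computable bound on $\operatorname{time}(V)$ for $V\in\mathcal H$, and this would decide $\mathcal H$. ∎

In the last statement the dimension, Lipschitz constant, limiting margin and limiting Hessian are all fixed.

### 4.2 Safe screening

The rule of [2, Proposition 5.4] takes a radius $r_k\ge\|x_k-x_\star\|$ and discards column $i$ if $|a_i^\top x_k|+\|a_i\|r_k<\gamma$. We consider arbitrary algorithms, possibly tailored to $A$, whose input is a rational start $x_0$ and an index $k$.

**Corollary 4.3 (No effective screening).**

1. *If an algorithm always returns a valid rational radius, then on some linearly convergent run it returns $r_k\ge1$ for every $k$.*
2. *If an algorithm only discards columns outside $\operatorname{supp}(x_\star)$, then on some run it never discards a column of $\mathcal B$. On that run, the rule with the true distance discards all of $\mathcal B$ at $k=0$.*

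*Proof.* Suppose the first algorithm returns some $r_k<1$ for each start $x_V$ with $V\notin\mathcal H$. By Theorem 4.1(3), $V\notin\mathcal H$ then holds exactly when some $k$ satisfies both $k\le\operatorname{time}(V)$ and $r_k<1$. This enumerates the complement of $\mathcal H$, which is impossible.

Discarding a column of $\mathcal B$ for the start $x_V$ proves that $V\notin\mathcal H$. For the same reason, this cannot happen for every $V\notin\mathcal H$. With the true distance, the left side of the test is less than $\gamma/2+4\gamma/8=\gamma$. ∎

### 4.3 Random initialization

**Corollary 4.4 (Uncomputable success probability).** *In the standard setting, the probability that a run from a uniformly random start converges to a global maximizer is not a computable real number.*

*Proof.* The successful starts form the increasing union $\Omega$ of the sets $\Omega_k=\{x_0:F(x_k)>F^\dagger\}$. The number of backtracking trials is bounded, so $\Omega_k$ is semi-algebraic and computable from $k$. The area of such a set is computable: the solid cone over it is Jordan measurable, and quantifier elimination [21] classifies grid cubes.

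If the area of $\Omega$ were computable, then given $V$ we could find $k$ such that $\Omega\setminus\Omega_k$ has smaller area than $U_V$. Then $V\in\mathcal H$ if and only if $U_V$ meets $\Omega_k$, which is decidable. ∎

### 4.4 Threshold cycling and the dimension threshold

**Theorem 4.5 (Undecidable cycling at a global maximizer).** *A column submatrix of $A$ has an objective $F_0$ whose only global maximizers are $\pm x^\circ$, with quadratic growth. Every run for $F_0$ from $U_V$ accepts $t_k=1$ at every step and converges linearly to $x^\circ$. Its support is eventually constant if and only if $V\in\mathcal H$.*

**Theorem 4.6 (Two rows are decidable).** *In the standard setting with $p\le2$, an algorithm given rational $A,\gamma,x_0$ computes $x_\star$ exactly. It also computes an index from which the support sequence has period at most two.*

## 5 Proofs and Extended Analysis

We first design a piecewise linear gradient map of the plane, and then realize it on the sphere with a controlled quadratic term.

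### 5.1 Arithmetic normal form

In Theorem 3.1, both $Mg_j$ and $jg_j$ are integers. For $V\equiv j\pmod M$ with $j\in J$, put
$$D_j=(M+1)Mg_j\ge3,\qquad G(V)=\frac{(M+1)D_j}{M}V=(M+1)^2g_jV.$$
Since $M+1\equiv1\pmod M$, orbits of $G$ have the same residues as orbits of Conway's map. Multiplying the starting value by a power of $M+1$ does not change the residues either.

Define the *level* $N(V)=\lfloor V/M\rfloor-2$. For $0\le\rho<M$, define the integers
$$Y_{j\rho}=\rho+(M+1)(2D_j+jD_j/M),\qquad d_{j\rho}=\lfloor Y_{j\rho}/M\rfloor-2\ge4.$$
Let $N=N(V)$ and $\rho=D_jN\bmod M$. Substituting $V=M(N+2)+j$ gives $G(V)=M(D_jN+\lfloor D_jN/M\rfloor)+Y_{j\rho}$. Hence
$$G(V)\equiv Y_{j\rho}\pmod M,\qquad N(G(V))=D_jN+\lfloor D_jN/M\rfloor+d_{j\rho}. \tag{3}$$

### 5.2 Gates and routes

Choose a rational $\lambda\in(0,1)$ such that $(1+\lambda)/2>\sigma$ and every $\theta_j=\lambda^{1/(D_j-1)}$ is rational. A suitable power of a rational close to $1$ will do. Put $\Theta=\lambda^{-1-M}$. Choose a rational $\delta\in(0,(1-\lambda)/4)$ with
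$$\tfrac12(1-\lambda)\big(1-(\lambda+2\delta)^2\big)-3\delta\ \ge\ \sigma(1-\lambda+2\delta)^2. \tag{4}$$
This is possible because the inequality is strict at $\delta=0$.

A *cone* is a set $\{E\in\mathbb R^2:E_1>0,\ E_2/E_1\in I\}$, where $I\subset[-\frac12,\frac12]$ is a closed interval with rational endpoints. A vector is *admissible* if it is rational and within distance $\delta/4$ of $(1,0)$. Let $\mathbf 1=(1,1)$ and $u_{\rm halt}=(1,\delta/4)$. We define a map $T$ on finitely many disjoint cones, subject to
$$\|T(E)-\lambda E\|\le\delta\|E\|. \tag{5}$$

**Gates.** For $j\in J$, choose distinct rational unit vectors $P_j$ within distance $\delta/8$ of $(1,0)$. Let $Q_j$ be the counterclockwise quarter turn of $P_j$, and put
$$c_j=\langle\mathbf 1,Q_j\rangle>0,\qquad c_j^+=\frac{c_j}{\lambda^2(1-\theta_j)},\qquad c_j^-=\frac{c_j}{\lambda^2(\Theta-1)}.$$
For a small rational $\zeta>0$, the gate $\Gamma_j$ consists of the vectors $sP_j+wQ_j$ with $s>0$ and
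$$-\zeta c_j^-\,\frac{\lambda^M+\lambda^{M-1}}2\le \frac ws\le2\zeta c_j^+ .$$
On $\Gamma_j$, set
$$T(sP_j+wQ_j)=\lambda sP_j+\begin{cases}\lambda^2\theta_j\,wQ_j,&w\ge0,\\ \lambda^2\Theta\, wQ_j,&w\le0.\end{cases}$$
The *entry* and *exit* vectors are
$$u_j=P_j+\zeta c_j^+Q_j,\qquad u_{j\rho}=P_j-\zeta c_j^-\lambda^\rho Q_j\quad(0\le\rho<M).$$
For $j\notin J$, set $u_j=u_{\rm halt}$. Fix $\zeta$ so small that:

- the gates are disjoint and satisfy (5);
- all entry and exit vectors are admissible;
- the exit rays are distinct and lie outside all gates;
- all gates and exit rays have slopes below that of $u_{\rm halt}$.

**Routes.** For each pair $(j,\rho)$, let $d=d_{j\rho}$ and $j'=Y_{j\rho}\bmod M$. Put $v_0=u_{j\rho}$ and $v_d=u_{j'}$. Choose admissible $v_1,\dots,v_{d-1}$ on distinct unused rays, outside the gates and with slopes below that of $u_{\rm halt}$. Define matrices by
$$K_0v_0=\lambda v_1,\qquad K_0v_2=\lambda\langle v_1,v_2\rangle P_j,\qquad K_l=\lambda\frac{v_{l+1}v_{l+1}^\top}{\langle v_l,v_{l+1}\rangle}\quad(1\le l<d).$$
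Since $\langle v_0,P_j\rangle=1$, we have $\langle K_0v_0,v_2\rangle=\langle v_0,K_0v_2\rangle$. Thus every $K_l$ is symmetric, and $K_lv_l=\lambda v_{l+1}$. Moreover $K_{d-1}\cdots K_1=\lambda^{d-1}v_dv_2^\top/\langle v_1,v_2\rangle$, so
$$K_{d-1}\cdots K_0=\lambda^d\,u_{j'}P_j^\top. \tag{6}$$

For $0\le l<d$, set $T=K_l$ on a thin cone with $v_l$ in its interior. On a thin *halting cone* about $u_{\rm halt}$, let $T$ be $\lambda$ times the orthogonal projection onto $u_{\rm halt}$. By admissibility, (5) is strict on each of these central rays. We can therefore make the cones so thin that (5) holds on them and all cones are disjoint.

### 5.3 Realization by thresholded columns

**Lemma 5.1 (Interpolation).** *There are positive rationals $C,\kappa_i$ and finitely many nonzero $b_i\in\mathbb Q^2$ $(i\ge1)$, with $\kappa_1=1$ and $b_1=\mathbf 1$, such that*
$$h(E)=\sum_{i\ge1}\kappa_i\langle b_i,E\rangle_+^2-C\|E\|^2$$
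*satisfies $|h(E)|\le\delta\|E\|^2$ on $\mathbb R^2$ and $\lambda E+\nabla h(E)=T(E)$ on the cones. Each $P_j$ is orthogonal to some $b_i$, and $u_{\rm halt}$ is orthogonal to none.*

*Proof.* By symmetry of its linear pieces, $T(E)-\lambda E$ is the gradient of $h_0(E)=\frac12\langle E,T(E)-\lambda E\rangle$ on each cone. The function $\chi(y)=h_0(1,y)$ is $C^1$ and piecewise quadratic on finitely many disjoint intervals. By (5), $|\chi|\le5\delta/8$.

Extend $\chi$ past each right endpoint $y_0$ by
$$\chi(y_0)\,B_0\Big(\frac{y-y_0}{\epsilon}\Big)+\epsilon\chi'(y_0)\,B_1\Big(\frac{y-y_0}{\epsilon}\Big),$$
where
$$B_0(y)=2(1-y)_+^2-(1-2y)_+^2,\qquad B_1(y)=\tfrac12(1-y)_+^2-\tfrac12(1-2y)_+^2.$$
Treat left endpoints by reflection, and set $\chi=0$ elsewhere. For small rational $\epsilon$, the result is a rational $C^1$ quadratic spline supported in $[-1,1]$, with $|\chi|\le\delta$.

Write $\chi(y)=\sum\kappa_i'(y-y_i)_+^2$, where the $y_i$ are the jump points of $\chi''$. Compact support gives $\sum\kappa_i'(y-y_i)^2\equiv0$. Hence $h(E)=\sum\kappa_i'(E_2-y_iE_1)_+^2$ is odd. It equals $E_1^2\chi(E_2/E_1)$ for $E_1>0$, so it has the required bound and gradient.

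Remove the negative weights with the identity
$$\langle b,E\rangle_+^2+\langle -b,E\rangle_+^2+\langle b^\perp,E\rangle_+^2+\langle -b^\perp,E\rangle_+^2-\|b\|^2\|E\|^2=0,$$
where $b^\perp$ is the quarter turn of $b$. Add the same identity once with $b=\mathbf 1$.

Finally, $\chi''$ jumps at the slope of $P_j$, because $\theta_j\neq\Theta$, and does not jump at the slope of $u_{\rm halt}$. The remaining vectors have the form $\pm(1,y)$ with $|y|\le1$, and none of these is orthogonal to $u_{\rm halt}$. ∎

Write $x=(z,e)\in\mathbb R\times\mathbb R^2$ and $x^\circ=(1,0,0)$. Put $\kappa_0=2C+1-\lambda$ and
$$F_0(x)=\kappa_0\big(|z|-\tfrac12\big)_+^2+\sum_{i\ge1}\kappa_i\big(|\tau_iz+\langle b_i,e\rangle|-\tau_i\big)_+^2 .$$
Here $\tau_1=\tau$ and $\tau_i=\bar\tau$ for $i\ge2$, where $\tau\ge\bar\tau\ge2\max_i\|b_i\|$ are rationals. By (2), $F_0$ is an A-SQ objective. It vanishes for $|z|\le\frac12$, and its columns have correlations at most $3\gamma/4$ in absolute value for $|z|\le\frac14$.

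For $z\ge0$, with $\nu=1-z$, we have
$$F_0(x)=\kappa_0\big(\tfrac12-\nu\big)_+^2+\sum_{i\ge1}\kappa_i\big(\langle b_i,e\rangle-\tau_i\nu\big)_+^2,\qquad \tfrac12\|e\|^2\le\nu\le\|e\|^2. \tag{7}$$
Let $F^\circ=F_0(x^\circ)=\kappa_0/4$.

**Lemma 5.2 (Quadratic growth).** *If $\bar\tau$ is large, there is $c>0$ with $F^\circ-F_0(x)\ge c\|e\|^2$ on $S^2$.*

*Proof.* Since $F_0$ is even, assume $z\ge0$. If the sum in (7) vanishes, then $F^\circ-F_0\ge\kappa_0\nu/4$. Otherwise $\|e\|\le2\max_i\|b_i\|/\bar\tau$, which is small. The sum is at most $(C+\delta)\|e\|^2$ by Lemma 5.1, so
$$F^\circ-F_0\ge\kappa_0(\nu-\nu^2)-(C+\delta)\|e\|^2\ge\tfrac14(1-\lambda)\|e\|^2-\kappa_0\|e\|^4 .\qquad∎$$

Fix such a $\bar\tau$. On the upper hemisphere we use the coordinate $E=\tau e$. Constants in $O(\cdot)$ may depend on all choices made so far, but not on $\tau$, the level or the iteration index.

**Lemma 5.3 (One step).** *There is $\bar r>0$, independent of $\tau$, with the following property. If $E$ lies in one of the cones and $\|E\|\le\bar r$, the run for $F_0$ accepts $t=1$, and the next iterate satisfies $\|E'\|\le(\lambda+2\delta)\|E\|$ and*
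$$E'=T(E)-\|E\|^2\mathbf 1-2\langle\mathbf 1,E\rangle E+O\big(\|E\|^2/\tau+\|E\|^3\big). \tag{8}$$

*Proof.* Let $f(E)=\tau^2(F_0(x)-F^\circ)$. The function $\tilde\nu=\tau^2\nu$ equals $\frac12\|E\|^2+O(\|E\|^4)$ and has gradient $E+O(\|E\|^3)$. By (7), for small $E$,
$$f=-\kappa_0\big(\tilde\nu-\tilde\nu^2/\tau^2\big)+\big(\langle\mathbf 1,E\rangle-\tilde\nu\big)_+^2+\sum_{i\ge2}\kappa_i\big(\langle b_i,E\rangle-\bar\tau\tilde\nu/\tau\big)_+^2.$$
Hence, for all small $E$,
$$f(E)=-\tfrac12(1-\lambda)\|E\|^2+h(E)+O(\|E\|^3). \tag{9}$$

On the cones $\langle\mathbf 1,E\rangle\ge\|E\|/3$, so the term $i=1$ is active. Its gradient is
$$2\langle\mathbf 1,E\rangle\mathbf 1-\|E\|^2\mathbf 1-2\langle\mathbf 1,E\rangle E+O(\|E\|^3).$$
A term with $i\ge2$ has gradient $2\kappa_i\langle b_i,E\rangle_+b_i+O(\|E\|^2/\tau)$. By Lemma 5.1, $E+\nabla f(E)$ therefore has the form (8).

In the chart $e$, the inverse metric of the sphere is $I-ee^\top$. Thus the $e$-component of $\tau\eta$ is $\nabla f+O(\|E\|^3)$, and $\tau\|\eta\|\le\|\nabla f\|$. By (1), the retraction changes the trial point by a further $O(\|E\|^2/\tau)$ in the coordinate $E$. This proves (8) for the trial point with $t=1$.

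For small $\bar r$, (5) now gives $\|E'\|\le(\lambda+2\delta)\|E\|$ and $\tau\|\eta\|\le(1-\lambda+2\delta)\|E\|$. By (9), the gain $f(E')-f(E)$ is at least $\|E\|^2$ times the left side of (4). So the Armijo test holds. ∎

### 5.4 Passage through a gate

**Lemma 5.4 (Gate passage).** *Let $j\in J$, $D=D_j$, and let $N\ge1$ be an integer. Suppose an iterate equals $E=\zeta\lambda^N(u_j+\xi)$, and that*
$$\epsilon=\|\xi\|+1/\tau+\lambda^N$$
*is sufficiently small. Put $k=(D-1)N+\lfloor DN/M\rfloor$ and $\rho=DN\bmod M$. Then the run takes its next $k$ steps from points of $\Gamma_j$ and arrives at a point $E^{\rm out}$ with*
$$E^{\rm out}=\zeta\lambda^{N+k}\big(u_{j\rho}+O(\epsilon)\big),\qquad \langle P_j,E^{\rm out}\rangle=\lambda^k\langle P_j,E\rangle\big(1+O(\lambda^N)\big).$$

*Proof.* Drop the subscript $j$. Number the iterates from $i_0=-(D-1)N$ to $i_1=\lfloor DN/M\rfloor$, write them as $s_iP+w_iQ$, and put $\omega_i=w_i/s_i^2$. We estimate iterate $i$ assuming that all earlier ones lie in $\Gamma$, and then close the induction.

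*Radial part.* By Lemma 5.3, the earlier values of $s$ sum to $O(\lambda^N)$. By (8), each step gives $s'=\lambda s(1+O(s))$. Hence
$$s_i=\lambda^{i-i_0}s_{i_0}\big(1+O(\lambda^N)\big)=\bar s_i\big(1+O(\epsilon)\big),\qquad \bar s_i=\zeta\lambda^{DN+i}. \tag{10}$$

*Transverse part.* The $Q$-component of the nonlinear terms in (8) is $-cs^2+O(s|w|+s^2/\tau+s^3)$. Dividing by $s'^2$ gives
$$\omega'=\Psi(\omega)+O\big(s(1+|\omega|)+1/\tau\big),\qquad \Psi(\omega)=\begin{cases}\theta\omega-c/\lambda^2,&\omega\ge0,\\ \Theta\omega-c/\lambda^2,&\omega\le0.\end{cases}$$
Put $W_i=\theta^i$ for $i\le0$ and $W_i=\Theta^i$ for $i\ge0$. By the definition of $c^\pm$, the map $\Psi$ has the exact orbit
$$\bar\omega_i=c^+(W_i-1)\quad(i\le0),\qquad \bar\omega_i=-c^-(W_i-1)\quad(i\ge0).$$
Let $\Delta_i=|\omega_i-\bar\omega_i|/W_i$. Since $W_{i_0}=\lambda^{-N}$ and $\omega_{i_0}=\lambda^{-N}(c^++O(\epsilon))$, we have $\Delta_{i_0}=O(\epsilon)$.

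Suppose $\Delta_i\le c^+(1-\theta)$. If $i<0$, then $\omega_i$ and $\bar\omega_i$ are both nonnegative, and $\Psi$ has slope $\theta=W_{i+1}/W_i$ between them. If $i\ge0$, we use that $\Psi$ is Lipschitz with constant $\Theta=W_{i+1}/W_i$. In both cases,
$$\Delta_{i+1}\le\Delta_i+O\big(s_i+1/(\tau W_i)\big).$$
The series $\sum_{i\in\mathbb Z}1/W_i$ converges. Thus $\Delta_i=O(\epsilon)$ throughout, and the supposition persists when $\epsilon$ is small.

*Position in the gate.* We obtain
$$w_i/s_i=\omega_is_i=\bar\omega_i\bar s_i+O(\epsilon W_i\bar s_i).$$
For $i_0\le i\le0$, the product $W_i\bar s_i$ decreases from the value $\zeta$. For $0\le i\le i_1$, it equals $\zeta\lambda^{DN-Mi}\le\zeta$, and this is at most $\zeta\lambda^M$ when $i<i_1$.

So for $i<i_1$, the ratio $w_i/s_i$ is within $O(\epsilon)$ of $[-\zeta c^-\lambda^M,\ \zeta c^+]$. This interval is interior to the one defining $\Gamma$, which closes the induction. At $i=i_1$ the ratio is $-\zeta c^-\lambda^\rho+O(\epsilon)$. Together with (10), this proves both formulas. ∎

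The exit direction has an error of order $1/\tau$, which does not decay from one passage to the next. Identity (6) removes it, because only the $P_j$-component survives a route.

### 5.5 Simulation and threshold cycling

Say that an iterate *encodes $V$ with error $\xi$* if $E=\zeta\lambda^{N(V)}(u_{V\bmod M}+\xi)$.

**Proposition 5.5 (Simulation).** *There are rationals $\tau,\epsilon_1>0$ such that the following holds for all sufficiently large $N_1$. Suppose a run for $F_0$ starts by encoding $V$, with $N(V)\ge N_1$ and $\|\xi\|<\epsilon_1$. Then it encodes $V,G(V),G^2(V),\dots$ at strictly increasing times, and Lemma 5.3 applies at every step. The run stays in gate and route cones until it encodes a value with residue outside $J$. From then on it stays in the halting cone, and its direction tends to that of $u_{\rm halt}$.*

*Proof.* Consider an iterate that encodes a value with residue $j\in J$, level $N$ and error $\xi$. Assume that the quantity $\epsilon$ of Lemma 5.4 is at most a small constant $\epsilon_0$, and put $s=\zeta\lambda^{N+k}$. By that lemma, (8) and induction on $l\le d=d_{j\rho}$, the $l$-th iterate after $E^{\rm out}$ is
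$$K_{l-1}\cdots K_0E^{\rm out}+O(s^2)=s\lambda^l\big(v_l+O(\epsilon)\big).$$
It lies in the cone containing $v_l$ if $\epsilon_0$ is small, since there are only finitely many routes.

By (6), the $d$-th iterate is $\lambda^d\langle P_j,E^{\rm out}\rangle u_{j'}+O(s^2)$. By (3) and the second formula of Lemma 5.4, it encodes the next value with error
$$\xi'=\langle P_j,\xi\rangle u_{j'}+O(\lambda^N).$$
If $j'\in J$, then $\langle P_{j'},u_{j'}\rangle=1$, so
$$\langle P_{j'},\xi'\rangle=\langle P_j,\xi\rangle+O(\lambda^N).$$
The levels increase strictly, so these increments sum to $O(\lambda^{N_1})$. Every error therefore has norm at most $2\epsilon_1+O(\lambda^{N_1})$. Choosing $\tau\ge\max\{\bar\tau,4/\epsilon_0\}$, $\epsilon_1\le\epsilon_0/8$ and $N_1$ large keeps $\epsilon\le\epsilon_0$ at every stage.

For small $\epsilon_0$, an iterate encoding a residue outside $J$ lies in the halting cone. There (8) shows that the angle between $E'$ and $u_{\rm halt}$ is $O(\|E\|)$. This proves the last assertion. ∎

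Fix $\tau$ and $\epsilon_1$; the value of $N_1$ is fixed at the end of Section 5.6. For $V\ge1$, let $\hat V$ be $V$ times a fixed power of $M+1$, so large that $N(\hat V)\ge N_1$ for every $V$. Let $U_V$ be the set of points of the upper hemisphere that encode $\hat V$ with $\|\xi\|<\epsilon_1$.

*Proof of Theorem 4.5.* Lemmas 5.2 and 5.3 and Proposition 5.5 give everything except the assertion about supports. Along the run, the first term of (7) is always active. Term $i\ge1$ is active exactly when $\langle b_i,e\rangle>\tau_i\nu$, and $\nu\le\|e\|^2$.

If $V\in\mathcal H$, the direction of $e$ tends to that of $u_{\rm halt}$, which is orthogonal to no $b_i$. So the support is eventually constant.

If $V\notin\mathcal H$, some gate $\Gamma_j$ is crossed infinitely often. Take $b_i$ orthogonal to $P_j$. At entry and at exit, $\langle b_i,e\rangle/\|e\|$ has opposite signs and is bounded away from zero, provided $\epsilon_0$ was chosen small. In every sufficiently late crossing, term $i$ is therefore active at one end and inactive at the other. ∎

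### 5.6 Escape to a nondegenerate maximizer

The halting cone has larger slopes than all other cones. Choose a rational $b_*$ such that $\langle b_*,E\rangle$ is positive on the halting cone and negative on the others. For a large integer $B$, put
$$a=(1,Bb_*),\qquad x^+=a/\|a\|,\qquad r(x)=a^\top x-1.$$
Choose a rational $\alpha$ with $2\le\alpha\|a\|\le4$ and an integer $q\ge1$. Define
$$F(x)=F_0(x)+\psi(|a^\top x|),\qquad \psi(y)=(y-1)_+^2+q\gamma^2(\alpha y-1)_+^2.$$
By (2), $F$ is an A-SQ objective. Its last term consists of $q$ copies of the column $\gamma\alpha a$, and these form $\mathcal B$.

Let $\ell_0=\min\{1,1/(4C_R)\}$, fix a rational $\varphi\in(0,\sigma\ell_0^2/2]$, and put $F^\dagger=F^\circ+\varphi$.

**Lemma 5.6 (Escape).** *For all sufficiently large $B$, and for every $q$:*

1. *The only critical points of $F$ with $F\ge F^\dagger$ are $\pm x^+$, and $F(x^+)>F^\dagger$.*
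2. *A run converges to $x^+$ or $-x^+$ if some iterate satisfies $r(x)\ge\|x-x^\circ\|>0$ and $F(x)\ge F^\circ-\varphi$.*

*Proof.* The field $\operatorname{grad}F_0$ is Lipschitz and vanishes at $x^\circ$. So $\|\operatorname{grad}F_0(x)\|\le L\|x-x^\circ\|\le 2L$, with $L$ independent of $B$ and $q$. Let $a_\perp=a-(a^\top x)x$.

*Part 1.* At such a critical point, $y=|a^\top x|$ satisfies $\psi(y)\ge\varphi$, because $F_0\le F^\circ$. Either $\psi(y)=(y-1)_+^2$, or $y>\|a\|/4\ge2$. In both cases $\psi'(y)\ge2\sqrt\varphi$.

Criticality gives $\psi'(y)\|a_\perp\|\le2L$. So the sine of the angle between $x$ and $a$ is at most $L/(\sqrt\varphi\,\|a\|)$. The first coordinate of $x^+$ is $1/\|a\|$, so $|z|<\frac12$ for large $B$. There $F_0$ vanishes identically, and criticality forces $a_\perp=0$. Conversely, $\pm x^+$ are critical, and $F(x^+)\ge(\|a\|-1)^2>F^\dagger$.

*Part 2.* By part 1 and convergence, it suffices to show that $F$ eventually reaches $F^\dagger$. Suppose it does not. Then $|a^\top x|\le1+\sqrt{F^\dagger}\le\|a\|/4$ along the run. Hence $\mathcal B$ is inactive and $\|a_\perp\|\ge\frac56\|a\|$. From the given iterate on, every step has $t\|\eta\|\le\ell_0$, since a longer one would gain $\sigma t\|\eta\|^2>\sigma\ell_0^2\ge2\varphi$.

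Consider an iterate with $r\ge\|x-x^\circ\|>0$. Then $\eta=2ra_\perp+\operatorname{grad}F_0$, and the last term has norm at most $Lr\le\frac12r\|a_\perp\|$. Therefore
$$\|\eta\|\ge\tfrac32r\|a_\perp\|\ge r\|a\|,\qquad a^\top\eta=a_\perp^\top\eta\ge\tfrac35\|a_\perp\|\|\eta\|\ge\tfrac12\|a\|\|\eta\|.$$
By (1), the next iterate $x'$ satisfies $\|x'-x-t\eta\|\le\frac14t\|\eta\|$. It follows that
$$r(x')-r(x)\ge\tfrac14\|a\|\,t\|\eta\|\ge\tfrac15\|a\|\,\|x'-x\|\ge\|x'-x\|.$$
So the inequality $r\ge\|x-x^\circ\|$ persists, $r$ never decreases, and $\|\eta\|$ stays bounded away from zero. This contradicts convergence to a critical point. ∎

*Proof of Theorem 4.1.* Fix $B$ so large that Lemma 5.6 holds, $\|a\|\ge8$, and $B\langle b_*,e\rangle\ge3\|e\|$ on the halting cone. Fix $q$ so that $|\mathcal B|\ge(1-\varepsilon)n$. Finally, fix $N_1$ so large that every run of Proposition 5.5 satisfies, at all times,
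$$\|x-x^\circ\|<\tfrac18,\qquad a^\top x>0,\qquad F_0(x)\ge F^\circ-\varphi.$$

*Part 1.* Lemma 5.6 gives the statement about critical points. Near $x^+$ we have $F=\psi(a^\top x)$, so the Hessian at $x^+$ is $-\psi'(\|a\|)\|a\|I$. The columns of $F_0$ have absolute correlations at most $3\gamma/4$ there, and the new columns have correlations at least $2\gamma$.

*Part 2.* At an iterate in a gate or route cone, $r(x)=B\langle b_*,e\rangle-\nu<0$, so $0<a^\top x<1$. Thus $F$ and $F_0$ have the same value and gradient there. Since $F\ge F_0$ at the trial point, $t=1$ is still accepted. The runs for $F$ and $F_0$ therefore agree up to and including the first iterate in the halting cone.

If $V\notin\mathcal H$, they agree forever and converge linearly to $x^\circ$. The correlations of $\mathcal B$ are at most $\gamma\alpha\le\gamma/2$. By (7), the margin at $x^\circ$ is zero.

*Part 3.* If $V\in\mathcal H$, the run reaches the halting cone after at least $\operatorname{time}(V)$ steps. At that iterate,
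$$r(x)\ge3\|e\|-\|e\|^2\ge\sqrt{2\nu}=\|x-x^\circ\|>0,$$
so Lemma 5.6 gives convergence to $x^+$ or $-x^+$. Up to that iterate, $|x_k^\top x^+|\le\frac14$, so $\|x_k-x_\star\|\ge1$. The first term of $F_0$ is active at those iterates and inactive at the limit. ∎

## 6 Algorithmic Variants and Special Cases

### 6.1 Two rows

*Proof of Theorem 4.6.* For $p=1$ every run is constant. For $p=2$, let $\Phi$ be the one-step map of the circle. The number of backtracking trials is uniformly bounded, and a bound can be found by testing successive candidates with quantifier elimination [21]. So $\Phi$ is semi-algebraic, with a computable description.

Call an open arc $I$ of length less than $\pi/2$, with a distinguished endpoint $y$, a *trap* if:

- $\Phi^2$ is continuous on $I$;
- $\Phi^2(x)$ lies strictly between $x$ and $y$ for all $x\in I$;
- $\operatorname{supp}(x)$ and $\operatorname{supp}(\Phi(x))$ are constant on $I$.

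If $x_k$ lies in a trap, the points $x_{k+2l}$ move monotonically toward $y$. Their limit cannot lie in $I$, where it would be fixed by $\Phi^2$. Hence $x_\star=y$, and the supports have period at most two from $k$ on.

The algorithm tests, for $k=0,1,\dots$, whether $x_k$ is critical or lies in a trap. This is a first-order statement about an algebraic point, so it is decidable. When it holds, it determines $x_\star$ exactly.

It remains to prove termination. Suppose no iterate is critical, so that $x_k\ne x_\star$ for all $k$. Semi-algebraic subsets of a circle are finite unions of points and arcs. Thus on a short open arc on either side of $x_\star$, the map $\Phi^2$ is continuous and each of the following is constant:

- the supports of $x$ and of $\Phi(x)$;
- the side of $x_\star$ on which $\Phi(x)$ lies;
- whether $\Phi^2(x)$ lies strictly between $x$ and $x_\star$.

For large $k$, the side of $x_{k+1}$ is therefore a function of the side of $x_k$. So for some $k$, all the points $x_{k+2l}$ lie in one of the two arcs. They converge to $x_\star$, so the last property holds at one of them, and hence on the whole arc. That arc is a trap. ∎

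### 6.2 Other trial steps and several components

Starting the line search at a rational $\bar t>0$ for $F$ gives the same run as starting it at $1$ for $\bar tF$. By (2), our results hold for every such trial step.

For $m$ components and $p\ge m+2$, pad $A$ with zero rows, and start the other $m-1$ score columns at distinct coordinate vectors in the padding. These columns have zero gradient and stay orthogonal to the first. With the polar retraction, the block method of [2] then reproduces the one-component run. So the limit support is undecidable on every such Stiefel manifold.

## 7 Limitations

The results concern infinite runs in exact arithmetic, as do the theorems of [2]. They do not obstruct reaching a point with small gradient. A solver with a fixed tolerance may simply stop near $x^\circ$, far from the true limit.

The simulation tolerates perturbations of the start, but the data are special. They have repeated columns and exact threshold ties at $x^\circ$, although the limits $\pm x^+$ have no ties. We make no claim for generic data, or for instances with a positive margin at every critical point. We have not tried to minimize $n$. The construction does not cover the full-polar iteration of [1].

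## 8 Conclusion

For safeguarded sparse spectral ascent, finite identification cannot be strengthened to any computable time bound, and the radius required for safe screening cannot be produced in general. Both obstructions appear with one component and three rows, and neither appears with two. A quantitative theory must therefore restrict the data or the starting point, or change the algorithm. Assumptions on the margin and curvature at the limit are not enough.
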